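# Grouped Fixed-Effects Estimation with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Casasús (2026) shows that the grouped fixed-effects (GFE) slope estimator is asymptotically equivalent to the oracle when the number of surplus groups is fixed, groups are strongly separated, and a high-level condition holds. This paper lets the number of fitted groups $G$ range from the true number up to $N-1$, and lets separation vanish. With equal error variances across units, a squared separation of order $\sqrt{\log N/T}$ ensures that no estimated group mixes true groups, simultaneously for every such $G$. This order is sharp. For exogenous, weakly dependent covariates and smooth errors, the slope estimator converges at rate $\sqrt{(N-G)T}$ and is asymptotically normal whenever $N-G\to\infty$. It is equivalent to the oracle if and only if $G/N\to0$. With identically distributed units, overspecification multiplies the asymptotic variance by exactly $N/(N-G)$. The convergence rate can fail for discrete errors, and a vanishing perturbation of the outcome restores it.

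JEL Classification: C23, C38, C13.

Key words: Grouped Fixed-Effects, Overspecification, Many Groups, Weak Separation, Gaussian Width.

## 1 Introduction

The grouped fixed-effects estimator of Bonhomme and Manresa (2015), hereafter BM, sorts the $N$ units of a panel into $G$ groups and fits one time path to each. Too few groups cause omitted variable bias, so researchers have reason to choose $G$ generously. Theorem 1 of González-Casasús (2026), hereafter GC, supports that choice. For fixed $G$ above the true number $G^0$, the estimated groups subdivide the true ones. Under a further high-level condition, his Assumption 5, the slope estimator is equivalent to the oracle that knows the memberships.

A theorem for fixed $G$ does not say how generous one can be. It attaches no cost to surplus groups, although at $G=N$ no variation is left to estimate the slope. It also requires strong separation, and GC leaves the combination of overspecification and weak separation as a conjecture.

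This paper treats the whole range $G^0\le G\le N-1$, with separation allowed to vanish. Under conditions that are verified for linear processes with smooth innovations, there are three findings.

1. The estimated groups subdivide the true groups for all these $G$ at once. Unequal error variances across units may restrict the range, under strong separation to a fixed fraction of $N$.
2. The slope estimator behaves like least squares on a partition chosen without looking at the covariates. Each group uses up $T$ observations, and the search over partitions has no further first-order cost.
3. Oracle equivalence holds exactly when $G/N\to0$.

Assumption 5 of GC is not used for these results. Separately, I show that his theorem extends to every $G=o(N)$ under his own assumptions.

The main tool is a bound on the Gaussian width of the set of partitions that fit the errors almost optimally. It holds at all levels of suboptimality at once and requires no knowledge of what the optimal partition looks like. It follows from resampling a small Gaussian component of the errors and applying a maximal ergodic inequality.

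**Related Literature.** The closest work is GC, which addresses a conjecture in BM. I take from it the comparison with the partition that best fits the errors, and two reassignment moves used to exclude mixed groups. GC also suggests combining sub-Gaussian covariates with a count of near-optimal partitions, a route he expects to work for fixed $G$ when $N^2/T\to0$. The width bound replaces that count. Liu, Shang, Zhang and Zhou (2020) and Cytrynbaum (2020) study overspecified clustering with group-specific coefficients. Moon and Weidner (2015) treat a fixed number of surplus factors.

Diverging numbers of groups appear in Bonhomme, Lamadon and Manresa (2022), where first-step clusters approximate continuous heterogeneity, and in Hahn, Liao, Menzel, Vuong and Zhou (2026), where groups are known. Cattaneo, Jansson and Newey (2018) allow proportionally many given controls. Here the controls are selected jointly with the slope to fit the outcome.

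Near-optimal sets of random optimization problems are studied by Chatterjee, Dembo and Ding (2013), Chatterjee and Ray (2024) and Ota (2026), and Gaussian resampling is a known device in that literature. The approximation of a smooth density by one with a Gaussian component is the reverse heat flow of Erdős, Péché, Ramírez, Schlein and Yau (2010).

Section 2 sets up the model. Section 3 states the main theorem, and Section 4 shows that its separation rate is sharp. Section 5 covers standard errors and discrete errors, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model and GFE Estimator

Stacking the $T$ observations of unit $i$, the model is

$$y_i=x_i\beta^0+\alpha^0_{g_i^0}+v_i,\qquad x_i=\mu_i+u_i,\qquad i\in[N]. \tag{1}$$

Here $x_i$ is $T\times d$, $g_i^0\in[G^0]$, and $d$ and $G^0$ are fixed. The memberships $g_i^0$, the paths $\alpha_g^0$ and the systematic parts $\mu_i$ of the covariates are nonrandom, or conditioned upon. They may depend on $(N,T)$. Let $V$ be the $N\times T$ matrix with rows $v_i'$.

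Let $\Gamma_G$ be the set of partitions of $[N]$ into $G$ nonempty cells. The GFE estimator is any solution of

$$(\hat\beta_G,\hat\gamma)\in\underset{b\in\mathbb R^d,\ \gamma\in\Gamma_G}{\arg\min}\ \sum_{S\in\gamma}\ \min_{a\in\mathbb R^T}\sum_{i\in S}\|y_i-x_ib-a\|^2. \tag{2}$$

Allowing empty cells would not lower the minimum. Write $\hat\beta(\gamma)$ for the least-squares slope at a given partition. The oracle is $\tilde\beta=\hat\beta(\gamma^0)$, where $\gamma^0$ is the true partition. A cell is *pure* if it lies inside one true group, and a partition is pure if all its cells are.

The $N\times N$ matrix $P_\gamma$ takes cell averages, and $M_\gamma=I-P_\gamma$. Norms and inner products are Euclidean or Frobenius, with $\langle a,b\rangle_T=a'b/T$ and $\|a\|_T^2=a'a/T$. Put

$$m=N-G,\qquad \epsilon=\sqrt{\log N/T}.$$

All limits are taken as $N,T\to\infty$ with $\epsilon\to0$, and "wpa1" means with probability approaching one.

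## 3 Overspecification of Groups

Classification requires only that the idiosyncratic paths be nearly orthogonal.

**Assumption 1.** *There are constants $\pi>0$ and $K\ge1$, nonrandom $\sigma_i^2\in[1/K,K]$, and nonrandom symmetric matrices $\Sigma_i$ with eigenvalues in $[1/K,K]$, such that:*

*(a) Each true group has at least $\pi N$ members, and $\|\alpha_g^0\|^2+\|\mu_i\|^2\le KT$ for all $g,i$.*

*(b) Wpa1, for all $i,j,g$,*

$$\big\|T^{-1}(v_i,u_i)'(v_j,u_j)-\mathbb 1\{i=j\}\operatorname{diag}(\sigma_i^2,\Sigma_i)\big\|\le K\epsilon,\qquad \big\|T^{-1}(\alpha_g^0,\mu_i)'(v_j,u_j)\big\|\le K\epsilon .$$

The results on the slope use two more conditions.

**Assumption 2.** *(a) $\mu_i$ depends on $i$ only through $g_i^0$.*

*(b) The $u_i$ have mean zero and are independent of one another and of $V$. For every $T\times d$ matrix $a$, $\mathbb E\langle a,u_i\rangle^2\ge\|a\|^2/K$ and $\mathbb E\exp\langle a,u_i\rangle\le\exp(K\|a\|^2)$.*

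**Assumption 3.** *There are nonrandom $\tau\in(0,1]$ with $\tau/\epsilon\to\infty$, and a random matrix $V^\circ$, such that the total variation distance between the laws of $V$ and $V^\circ+\tau Z$ tends to zero. Here $Z$ is independent of $V^\circ$ and has i.i.d. $N(0,1)$ entries.*

A last condition is used only to obtain a closed-form variance.

**Assumption 4.** *The $u_i$ are identically distributed. For positive definite matrices $\Sigma$ and $\Omega$, $\max_i\|\Sigma_i-\Sigma\|\to0$ and*

$$\max_{i,j}\big\|T^{-1}\mathbb E[u_1'v_iv_j'u_1\mid V]-\mathbb 1\{i=j\}\Omega\big\|=o_p(1).$$

These assumptions allow serial correlation and non-normality. Assumptions 1–3 also allow heteroskedasticity across units.

**Proposition 1.** *Suppose Assumption 1(a) holds and $N=O(T^\nu)$ for some $\nu>0$.*

*(a) Let the processes $\{(v_{it},u_{it})\}_t$ be centered and independent across $i$, with $\mathbb E[u_{it}v_{it}]=0$. Let their strong mixing coefficients be at most $\exp(-at^{d_1})$ and their tail probabilities at most $\exp(1-(x/b)^{d_2})$, for constants $a,b,d_1,d_2>0$. Let the entries of $\alpha_g^0$ and $\mu_i$ be bounded, and let $\mathbb E\|v_i\|_T^2$ and the eigenvalues of $\mathbb E[u_i'u_i]/T$ be bounded away from zero. Then Assumption 1(b) holds.*

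*(b) Alternatively, let $v_i=A_i\eta_i$ and $\operatorname{vec}(u_i)=B_i\xi_i$, for square matrices with singular values bounded away from zero and infinity. Let all entries of the $\eta_i$ and $\xi_i$ be independent, standardized and uniformly sub-Gaussian. Then:*

- *Assumptions 1(b) and 2(b) hold.*
- *Assumption 3 holds if the $\eta_{it}$ share a positive $C^\infty$ density $f$ with $\int|f^{(k)}/f|^rf<\infty$ for all $k,r\ge1$.*
- *Assumption 4 holds if the $(v_i,u_i)$ are identically distributed and both $\mathbb E[u_1'u_1]/T$ and $\mathbb E[u_1'v_1v_1'u_1]/T$ converge.*

Define the separation and the spread of the error variances by

$$c=\min_{g\ne h}\|\alpha^0_g-\alpha^0_h\|_T^2,\qquad \varsigma=\max_i\sigma_i^2-\min_i\sigma_i^2,$$

with $c=\infty$ if $G^0=1$. Call $G$ *admissible* if

$$G^0\le G\le N-1\qquad\text{and}\qquad c\ge C_*\Big(\sqrt{\frac{\log N}{T}}+\varsigma\,\frac GN\Big), \tag{3}$$

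where $C_*$ is the constant in the theorem below.

Following GC, let $\tilde\gamma$ be a function of $V$ that minimizes $\|M_\gamma V\|^2$ over pure $\gamma\in\Gamma_G$. Write $\tilde M=M_{\tilde\gamma}$, let $\tilde v_i'$ be the rows of $\tilde MV$, and set

$$\tilde\Sigma=\frac1m\sum_i\tilde M_{ii}\Sigma_i,\qquad \tilde\Omega=\frac1{mT}\sum_i\mathbb E[u_i'\tilde v_i\tilde v_i'u_i\mid V].$$

**Theorem 1.** *There is a constant $C_*$, depending only on $(K,\pi,d)$, for which the following holds under Assumption 1.*

*(a) Wpa1, for every admissible $G$, every GFE partition with $G$ groups is pure.*

*Suppose also that Assumptions 2 and 3 hold, and let $G=G_{NT}$ be any nonrandom admissible sequence.*

*(b) With $m=N-G$,*

$$\hat\beta_G=\hat\beta(\tilde\gamma)+o_p\big((mT)^{-1/2}\big)=\beta^0+O_p\big((mT)^{-1/2}\big).$$

*If $m\to\infty$, then $\tilde\Omega^{-1/2}\tilde\Sigma\sqrt{mT}(\hat\beta_G-\beta^0)\to_dN(0,I_d)$.*

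*(c) $\hat\beta_G=\tilde\beta+o_p(1/\sqrt{NT})$ if and only if $G/N\to0$.*

Under strong separation, every $G$ from $G^0$ up to a fixed fraction of $N$ is eventually admissible. If in addition $\varsigma\le c/(2C_*)$, the range extends to $N-1$.

**Corollary 1.** *Under Assumptions 1–4, let $G$ be admissible with $N-G\to\infty$ and $G/N\to\rho\in[0,1]$. Then*

$$\begin{pmatrix}\sqrt{(N-G)T}\,(\hat\beta_G-\beta^0)\\ \sqrt{NT}\,(\tilde\beta-\beta^0)\end{pmatrix}\to_d N\left(0,\begin{pmatrix}1&\sqrt{1-\rho}\\ \sqrt{1-\rho}&1\end{pmatrix}\otimes\Sigma^{-1}\Omega\Sigma^{-1}\right).$$

For example, fitting $N/2$ groups doubles the asymptotic variance and creates no asymptotic bias.

To see why part (b) holds, note that the estimator can leave $\tilde\gamma$ to exploit a chance correlation between covariates and errors, at the price of fitting the errors less well. Lemma A.3 shows that a loss of fit $L$ changes the normalized score by only $o_p(\sqrt{1+L})$, uniformly over pure partitions. The reward is quadratic in the score. Hence only bounded losses are worth incurring, and these leave the score asymptotically unchanged.

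Part (a) allows predetermined regressors and latent structure in the covariates. Assumption 2 excludes lagged outcomes and strong covariate factors within true groups, such as the one in Remark 1 of GC. Where his high-level condition holds, such designs are covered by the next result, which uses none of Assumptions 1–4.

**Proposition 2.** *Both parts of Theorem 1 in GC hold for the estimator (2) along any sequence $G^0\le G=o(N)$, under the hypotheses stated there, with his Assumptions 1(g) and 5 read along that sequence.*

## 4 Weak Group Separation

Theorem 2 of GC takes $G=G^0$ and requires $c>(N\wedge T)^{-1/4+e}$ for some $e>0$. For fixed $G$, condition (3) asks only that $c$ exceed a multiple of $\sqrt{\log N/T}+1/N$. This is a weaker requirement whenever $N$ is polynomial in $T$, although GC allows heavier tails and more cross-sectional dependence. Under Assumptions 1–3, Theorem 1 therefore confirms his conjecture that oracle equivalence survives when overspecification and weak separation occur together.

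When $\varsigma=0$, the single condition $c\ge C_*\epsilon$ covers every $G$. It can be improved only in the constant.

**Theorem 2.** *There is a design satisfying Assumptions 1–4, with $G^0=2$, $\varsigma=0$ and $c=\epsilon/10$, and a sequence $G^0\le G\le N-1$, such that wpa1 no GFE partition with $G$ groups is pure.*

The sharpness concerns the statement for all $G$. With a small and correctly specified number of clusters, less separation suffices in Gaussian mixtures (Even, Giraud and Verzelen, 2024). I do not claim that the term $\varsigma G/N$ in (3) is sharp.

## 5 Consequences for Applied Practice

### 5.1 Standard errors

With homoskedastic, serially uncorrelated errors, the estimated groups can be treated as given, provided their degrees of freedom are counted.

**Corollary 2.** *Under Assumptions 1–4, suppose $\max_i|\sigma_i^2-\sigma^2|\to0$ and $\Omega=\sigma^2\Sigma$. Regress the outcome on the covariates and the estimated group-time dummies, and estimate the error variance by the residual sum of squares divided by $(N-G)T-d$. The usual $t$-statistics for $\beta^0$ are asymptotically $N(0,1)$ along every admissible sequence with $N-G\to\infty$.*

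### 5.2 Discrete errors

Assumption 3 cannot be deleted from Theorem 1(b). With discrete errors many partitions can tie, and the estimator breaks the ties in favor of a large spurious slope.

**Theorem 3.** *Let $G^0=d=1$ and $N=T^8$. Let the $x_{it}$ be $N(0,1)$ and the $v_{it}$ uniform on $\{-1,1\}$, all independent. There is a sequence $G$ with $N-G\to\infty$ along which $\sqrt{(N-G)T}\,|\hat\beta_G-\beta^0|\to_p\infty$.*

The researcher can enforce Assumption 3 at no first-order cost.

**Corollary 3.** *Replace $y_{it}$ by $y_{it}+\sqrt\epsilon\,z_{it}$, where the $z_{it}$ are i.i.d. $N(0,1)$ and independent of the data. Then Theorem 1 and Corollaries 1 and 2 hold without Assumption 3, possibly with a larger $C_*$. Here $\tilde\gamma$, $\hat\beta(\tilde\gamma)$, $\tilde\Sigma$ and $\tilde\Omega$ refer to the perturbed data, while $\tilde\beta$ remains the oracle for the original data.*

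## 6 Conclusion and Message for Practitioners

Under the conditions of this paper, the cost of surplus groups can be stated exactly.

i. What matters is the ratio $G/N$. There is no first-order cost if and only if it vanishes.

ii. With identically distributed units, relative efficiency is $1-G/N$. Standard errors should count $(N-G)T$ observations.

iii. The same conclusions hold under weak separation, down to the rate in (3).

iv. If the errors may be discrete, a vanishing amount of added noise restores the theory.

These results concern the global minimizer of (2). The classification result covers any data-dependent admissible $G$, whereas the distribution theory takes $G$ to be nonrandom. Whether the variance formula extends to dynamic panels, or to strong covariate factors within groups, is not settled here.

# Appendix

Section A states four lemmas and derives the theorems and corollaries from them. Section B proves the lemmas and the propositions. Constants $C$ do not depend on $(N,T,G)$.

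## A Proofs of Main Results

### A.1 Proof of Theorem 1

A cell of size $n$ contributes $n-1$ to the trace of $M_\gamma$ and $2(n-1)$ to the sum of its absolute entries. So for $\gamma\in\Gamma_G$ and any $N\times N$ matrix $E$,

$$\operatorname{tr}M_\gamma=m,\qquad\sum_{i,j}|(M_\gamma)_{ij}|=2m,\qquad|\langle M_\gamma,E\rangle|\le2m\max_{i,j}|E_{ij}|. \tag{A.1}$$

Moreover, $M_\gamma$ has at most $2m$ nonzero rows, and $P_\gamma$ is a stochastic matrix with trace $G$.

The first lemma is deterministic. Bars denote cell averages.

**Lemma A.1.** *Let $r_i,a_i,\alpha_g$ be vectors in a Euclidean space, with $\|\alpha_g-\alpha_h\|^2\ge c$ for $g\neq h$. Let each true group have at least $\pi N$ members, and let the numbers $\sigma_i^2$ have range $\varsigma$. Let $\hat\gamma$ minimize $\sum_{S\in\gamma}\sum_{i\in S}\|r_i-\bar r_S\|^2$ over $\Gamma_G$. Suppose that, for some $\delta>0$ and all $i,j$,*

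$$|\langle r_i,r_j\rangle-\langle a_i,a_j\rangle-\mathbb 1\{i=j\}\sigma_i^2|\le\delta,\qquad\|a_i-\alpha_{g_i^0}\|^2\le\delta,$$

$$\sum_{S\in\hat\gamma}\sum_{i\in S}\|\alpha_{g_i^0}-\bar a_S\|^2\le\delta N,\qquad\varsigma G/N\le\delta.$$

*If $c>384\,\delta/\pi$, then $\hat\gamma$ is pure.*

Let $\mathcal R$ be the set of pure partitions in $\Gamma_G$. For $\gamma\in\mathcal R$ define the loss $L(\gamma)=\|M_\gamma V\|^2-\|\tilde MV\|^2\ge0$. Let $\mathbb E^*$ denote expectation over an independent $N\times T$ standard normal matrix $Z^*$, and define the width

$$w(\ell)=\mathbb E^*\max_{\gamma\in\mathcal R:\,L(\gamma)\le\ell}\langle(M_\gamma-\tilde M)V,Z^*\rangle .$$

**Lemma A.2.** *Under Assumptions 1 and 3, there is a function $\zeta$ of $V$, with $\zeta=O_p(\epsilon/\tau)$, such that for all $\ell\ge0$ and $\gamma\in\mathcal R$,*

$$w(\ell)^2\le\zeta\,mT\ell,\qquad\|(M_\gamma-\tilde M)V\|^2\le C\zeta\,mT\,L(\gamma).$$

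Let $U_k$ be the $N\times T$ matrix whose $i$th row is the $k$th column of $u_i$. Define the normalized score and Gram matrix by

$$\psi_k(\gamma)=\frac{\langle M_\gamma V,U_k\rangle}{\sqrt{mT}},\qquad W_{kl}(\gamma)=\frac{\langle M_\gamma U_k,U_l\rangle}{mT}.$$

**Lemma A.3.** *Under Assumptions 1–3,*

$$\max_{\gamma\in\mathcal R}\frac{\|\psi(\gamma)-\psi(\tilde\gamma)\|}{\sqrt{1+L(\gamma)}}=o_p(1).$$

*Proof of Theorem 1.* **Part (a).** Assume $G^0\ge2$, as otherwise there is nothing to prove. Work on the event in Assumption 1(b), which does not involve $G$. For $e\in\mathbb R^d$ put $r_i(e)=y_i-x_i(\beta^0+e)$ and $a_i(e)=\alpha^0_{g_i^0}-\mu_ie$. Then

$$\big|\langle r_i(e),r_j(e)\rangle_T-\langle a_i(e),a_j(e)\rangle_T-\mathbb 1\{i=j\}(\sigma_i^2+e'\Sigma_ie)\big|\le3K\epsilon(1+\|e\|^2). \tag{A.2}$$

Let $B_\gamma(e)=\sum_{S\in\gamma}\sum_{i\in S}\|a_i(e)-\bar a_S(e)\|_T^2$. By (A.1), the objective (2) at $(\beta^0+e,\gamma)$, divided by $T$, is within $6Km\epsilon(1+\|e\|^2)$ of

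$$B_\gamma(e)+\sum_i(M_\gamma)_{ii}(\sigma_i^2+e'\Sigma_ie).$$

The diagonals of $M_\gamma$ and $P_\gamma$ are nonnegative and sum to $m$ and $G$. Hence $\sum_i(M_\gamma)_{ii}\sigma_i^2$ varies over $\Gamma_G$ by at most $\varsigma\min(G,m)\le2m\varsigma G/N$.

Write $\hat e=\hat\beta_G-\beta^0$, and compare the minimizer with $e=0$ and any $\gamma\in\mathcal R$, for which $B_\gamma(0)=0$. This gives

$$B_{\hat\gamma}(\hat e)+m\|\hat e\|^2(K^{-1}-6K\epsilon)\le12Km\epsilon+2m\varsigma G/N.$$

Put $\kappa=\epsilon+\varsigma G/N$, which is bounded. In large samples, $\|\hat e\|^2\le C\kappa$ and $B_{\hat\gamma}(\hat e)\le C\kappa N$. Also $\|a_i(\hat e)-\alpha^0_{g_i^0}\|_T^2\le K\|\hat e\|^2$.

Together with (A.2), these bounds verify the four conditions of Lemma A.1 for $r_i(\hat e)$, $a_i(\hat e)$ and the norm $\|\cdot\|_T$, with $\delta=C\kappa$. Taking $C_*>384C/\pi$ proves (a).

**Part (b).** For $\gamma\in\mathcal R$, demeaning within cells removes both $\alpha^0_{g_i^0}$ and $\mu_i$. Thus

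$$\sqrt{mT}(\hat\beta(\gamma)-\beta^0)=W(\gamma)^{-1}\psi(\gamma),$$

and the objective minimized over the slope equals

$$\|\tilde MV\|^2+L(\gamma)-\psi(\gamma)'W(\gamma)^{-1}\psi(\gamma). \tag{A.3}$$

By (A.1), wpa1 and uniformly in $\gamma$,

$$W(\gamma)=m^{-1}\sum_i(M_\gamma)_{ii}\Sigma_i+O(\epsilon)\succeq I_d/(2K),\qquad\frac1{2K}\le\frac{\|M_\gamma V\|^2}{mT}\le2K. \tag{A.4}$$

Given $V$, the vector $\psi(\tilde\gamma)=(mT)^{-1/2}\sum_iu_i'\tilde v_i$ is a sum of independent centered terms and has variance $\tilde\Omega$. By Assumption 2(b) and (A.4), the eigenvalues of $\tilde\Omega$ are bounded above and away from zero wpa1. In particular $\psi(\tilde\gamma)=O_p(1)$.

By part (a), $\hat\gamma\in\mathcal R$ wpa1. Its optimality in (A.3), together with Lemma A.3, gives

$$L(\hat\gamma)\le2K\|\psi(\hat\gamma)\|^2\le O_p(1)+o_p(1)\{1+L(\hat\gamma)\}.$$

Hence $L(\hat\gamma)=O_p(1)$ and $\psi(\hat\gamma)=\psi(\tilde\gamma)+o_p(1)$.

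To compare the Gram matrices, let $D=M_{\hat\gamma}-\tilde M$. The absolute entries of $D$ sum to at most $4m$, and to at most $2$ in each row. Those of $D^2$ therefore sum to at most $8m$. Assumption 1 and Lemma A.2 give

$$\|D\|^2/K-8Km\epsilon\le\|DV\|^2/T\le C\zeta mL(\hat\gamma)=o_p(m).$$

At most $4m$ diagonal entries of $D$ are nonzero, so $\sum_i|D_{ii}|\le2\sqrt m\,\|D\|=o_p(m)$. By (A.4), both $W(\hat\gamma)$ and $W(\tilde\gamma)$ equal $\tilde\Sigma+o_p(1)$. We obtain

$$\sqrt{mT}(\hat\beta_G-\beta^0)=\tilde\Sigma^{-1}\psi(\tilde\gamma)+o_p(1), \tag{A.5}$$

and the same expansion holds for $\hat\beta(\tilde\gamma)$.

Finally, at most $2m$ of the $\tilde v_i$ are nonzero, and $\max_i\|\tilde v_i\|^2\le CT$ wpa1. The conditional fourth moments of the terms of $\psi(\tilde\gamma)$ therefore sum to $O(1/m)$. Lyapunov's theorem, applied given $V$, proves the normal limit.

**Part (c).** Since $P_\gamma$ is stochastic, wpa1 every partition satisfies

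$$K^{-1}\operatorname{tr}P_\gamma-KN\epsilon\le\|P_\gamma V\|^2/T\le K\operatorname{tr}P_\gamma+KN\epsilon. \tag{A.6}$$

In particular, conditioning on $V$ shows that $\langle P_{\gamma^0}V,U_k\rangle=o_p(\sqrt{NT})$. With $\bar\Sigma=N^{-1}\sum_i\Sigma_i$, it follows that

$$\sqrt{NT}(\tilde\beta-\beta^0)=\bar\Sigma^{-1}(NT)^{-1/2}\sum_iu_i'v_i+o_p(1). \tag{A.7}$$

Fix a unit vector $\theta$, and put $p=\tilde\Sigma^{-1}\theta$ and $q=\bar\Sigma^{-1}\theta$. By (A.5) and (A.7),

$$\sqrt{mT}\,\theta'(\hat\beta_G-\tilde\beta)=(mT)^{-1/2}\sum_k\Big\langle U_k,\ p_k\tilde MV-\frac mNq_kV\Big\rangle+o_p(1).$$

Given $V$, the leading term is centered, has variance between $R/C$ and $CR$, and has fourth moment at most $CR^2$, where

$$R=\Big\|p-\frac mNq\Big\|^2\frac{\|\tilde MV\|^2}{mT}+\frac mN\|q\|^2\frac{\|P_{\tilde\gamma}V\|^2}{NT}.$$

If $G/N\to0$, then $\tilde\Sigma-\bar\Sigma=O(G/N)$, and (A.6) gives $R=o_p(1)$. This proves oracle equivalence.

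Otherwise, pass to a subsequence with $G/N\to\rho>0$. If $\rho<1$, the second term of $R$ is bounded away from zero wpa1, by (A.6). If $\rho=1$, the first term is, by (A.4). The Paley–Zygmund inequality then shows that $\sqrt{mT}(\hat\beta_G-\tilde\beta)$ is not $o_p(1)$. Neither, therefore, is $\sqrt{NT}(\hat\beta_G-\tilde\beta)$. □

*Proof of Corollaries 1–3.* Put $\Omega_{ij}=T^{-1}\mathbb E[u_1'v_iv_j'u_1\mid V]$. Given $V$, the scores in (A.5) and (A.7) have variances and covariance

$$m^{-1}\sum_{i,j}\tilde M_{ij}\Omega_{ij},\qquad N^{-1}\sum_i\Omega_{ii},\qquad(mN)^{-1/2}\sum_{i,j}\tilde M_{ij}\Omega_{ij}.$$

By (A.1) and Assumption 4, these converge in probability to $\Omega$, $\Omega$ and $\sqrt{1-\rho}\,\Omega$. Both $\tilde\Sigma$ and $\bar\Sigma$ tend to $\Sigma$. Lyapunov's theorem gives Corollary 1.

By (A.1) and (A.3), the residual sum of squares divided by $mT$ tends in probability to $\sigma^2$. Also $W(\hat\gamma)\to_p\Sigma$. This gives Corollary 2.

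For Corollary 3, Gaussian and chi-squared tail bounds, with a union bound over pairs of units, show that $V+\sqrt\epsilon Z$ satisfies Assumption 1 with variances $\sigma_i^2+\epsilon$ and a larger $K$. Assumption 2 is unaffected, and Assumption 3 holds with $\tau=\sqrt\epsilon$. The $\Omega_{ij}$ change by $O_p(\sqrt\epsilon)$ uniformly, and the oracle changes by $O_p(\sqrt{\epsilon/(NT)})$. □

### A.2 Proofs of Theorems 2 and 3

Let $N=T^8$ and $h=\sqrt{T\log N}=T\epsilon$. Let $\eta_1,\dots,\eta_N$ be independent and uniform on $\{-1,1\}^T$. Define the *gain* of a cell by

$$J(S)=T(|S|-1)-\sum_{i\in S}\|\eta_i-\bar\eta_S\|^2=\frac{\|\sum_{i\in S}\eta_i\|^2}{|S|}-T.$$

For a pair, $J(\{i,j\})=\eta_i'\eta_j$. Call a pair *close* if its gain is at least $1.8h$.

**Lemma A.4.** *(a) Fix $a\in(0,2)$ and a nonrandom family of at least $N^2/5$ pairs. The number of these pairs with gain at least $ah$ is $N^{2-a^2/2+o_p(1)}$.*

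*(b) Wpa1, the close pairs are mutually disjoint.*

*(c) Wpa1, $J(S)\le1.75h(|S|-1)$ for every $S$ with $|S|\ge3$.*

*Proof of Theorem 2.* Take two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, with $\alpha^0_{1t}=0$ and $\alpha^0_{2t}=\sqrt{\epsilon/10}$. Let $d=1$, $\mu_i=0$ and $v_i=\eta_i+\sqrt\epsilon z_i$, where the $z_{it}$ and $x_{it}$ are independent standard normal variables. Assumptions 1–4 hold with $\varsigma=0$, by Proposition 1(b) and the choice $\tau=\sqrt\epsilon$. Set $m=N^{1/4}$.

Work on the events of Assumption 1(b) and Lemma A.4, and suppose that some GFE partition $\hat\gamma$ is pure. Then (A.1) gives $|\hat\beta_G-\beta^0|\le C\epsilon$. Hence the residuals $r_i=y_i-x_i\hat\beta_G$ satisfy, uniformly over $i\ne j$,

$$\|r_i-r_j\|^2=\|\eta_i-\eta_j\|^2+2h+\tfrac h{10}\mathbb 1\{g_i^0\ne g_j^0\}+o_p(h).$$

The sum of squares of a cell is $|S|^{-1}\sum_{i<j\in S}\|r_i-r_j\|^2$, so the constant $2h$ adds the same amount to every partition in $\Gamma_G$. Thus $\hat\gamma$ maximizes a total gain in which a pure cell contributes $J(S)+o_p(h)(|S|-1)$ and a mixed pair contributes $J(S)-0.05h+o_p(h)$.

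First, every nonsingleton cell of $\hat\gamma$ is a close pair. Otherwise, break all the other nonsingleton cells into singletons, and restore the number of cells by forming unused pure pairs with gain at least $1.85h$. There are more than $N^{0.28}\gg m$ such pairs by Lemma A.4(a), and their members are singletons at that stage by Lemma A.4(b). Each broken cell had $J(S)\le1.8h(|S|-1)$, so the total gain rises, which is impossible.

Hence $\hat\gamma$ contains $m$ close pairs. Fewer than $N^{0.2}$ pairs have gain at least $1.9h$, so one pair of $\hat\gamma$ has gain below $1.9h$. Some mixed pair has gain at least $1.99h$, and its members are singletons in $\hat\gamma$ by Lemma A.4(b). Exchanging these two pairs raises the total gain by at least $0.04h-o_p(h)$, a contradiction. □

*Proof of Theorem 3.* Here $v_i=\eta_i$, and all partitions are pure. Choose an integer $k=\sqrt{3.5}\,h+O(1)$ with the parity of $T$. Let $n_>$ and $n_=$ count the pairs with gain above $k$ and equal to $k$. By the de Moivre–Laplace estimates for moderate deviations, their means satisfy

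$$\bar n_>=T^{2+o(1)},\qquad\bar n_==T^{3/2+o(1)}.$$

The gains of distinct pairs are pairwise independent, so each count differs from its mean by $o_p(\bar n_=)$. Set $m=\lfloor\bar n_>+\bar n_=/2\rfloor$. Then $m-n_>=(1/2+o_p(1))n_=$.

The total gain of a partition in $\Gamma_G$ is $km+\sum_S\{J(S)-k(|S|-1)\}$. By Lemma A.4(b) and (c), wpa1 it is maximized by taking all pairs with gain above $k$, together with *any* $m-n_>$ of the pairs with gain $k$. All such partitions have $L(\gamma)=0$.

A pair with gain $k$ contributes $(x_i-x_j)'(v_i-v_j)/2$ to $\sqrt{mT}\,\psi(\gamma)$. Given $V$, these contributions are independent $N(0,T-k)$. The totals obtained by selecting the largest and the smallest $m-n_>$ of them differ by more than $\bar n_=\sqrt T/2$ wpa1, by the law of large numbers. One of these two partitions therefore has

$$|\psi(\gamma)|\ge\bar n_=/(4\sqrt m)=T^{1/2+o(1)}.$$

By (A.4), $W(\cdot)=1+o_p(1)$ uniformly. Optimality in (A.3) then forces $|\psi(\hat\gamma)|\ge(1-o_p(1))|\psi(\gamma)|$, which proves the claim. □

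## B Proofs of Auxiliary Results

*Proof of Lemma A.1.* Put

$$\phi(S)=\sum_{i\in S}\big(\|r_i-\bar r_S\|^2-\sigma_i^2\big),\qquad B(S)=\sum_{i\in S}\|a_i-\bar a_S\|^2,$$

and let $\bar\sigma_S^2$ be the average of $\sigma_i^2$ over $S$. The partition $\hat\gamma$ minimizes $\sum_S\phi(S)$. There are three steps.

*(a) The cost of enlarging a cell.* Let $H$ and $J$ be disjoint, with sizes $n\ge1$ and $j$. Pad the centering matrices of $H\cup J$ and $H$ with zeros. The absolute entries of their difference sum to at most $j+(3nj+j^2)/(n+j)\le4j$. Therefore

$$\Big|\phi(H\cup J)-\phi(H)-\big\{B(H\cup J)-B(H)+\bar\sigma_H^2-\bar\sigma^2_{H\cup J}\big\}\Big|\le4\delta j. \tag{B.1}$$

*(b) Each true group has a home cell.* Cells with fewer than $\pi N/(2G)$ members hold at most $\pi N/2$ units in total. At least $\pi N/2$ members of group $g$ thus lie in the other cells. By the third hypothesis, some cell $H_g$ satisfies

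$$|H_g|\ge\pi N/(2G),\qquad\|\alpha_g-\bar a_{H_g}\|^2\le2\delta/\pi.$$

These cells are distinct because $c>8\delta/\pi$. The fourth hypothesis gives $\varsigma/|H_g|\le2\delta/\pi$.

Adding $j$ members of group $g$ to $H_g$ raises $B$ by at most the sum of their squared distances $\|a_i-\bar a_{H_g}\|^2$, hence by at most $j(2\delta+4\delta/\pi)$. It changes $\bar\sigma^2$ by at most $2j\delta/\pi$. By (B.1), it raises $\phi$ by at most $j\lambda$, where $\lambda=12\delta/\pi$.

*(c) No cell is mixed.* Suppose $S$ is mixed and has $n$ members. By the triangle inequality, it contains a unit $i$ with $\|\alpha_{g_i^0}-\bar a_S\|^2\ge c/4$. Then $S\ne H_{g_i^0}$, and

$$B(S)-B(S\setminus\{i\})=\tfrac n{n-1}\|a_i-\bar a_S\|^2\ge c/8-\delta.$$

Let $\theta=(\sigma_i^2-\bar\sigma_S^2)/(n-1)=\bar\sigma_S^2-\bar\sigma^2_{S\setminus\{i\}}$. Moving $i$ to its home cell cannot lower the objective, so (B.1) gives

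$$c/8-5\delta-\theta\le\lambda.$$

If $S$ is a home cell, then $\theta\le\varsigma/n\le2\delta/\pi$. If it is not, leave $i$ alone and send the other $n-1$ members to their home cells. This preserves the number of cells. By (B.1), their removal saves at least $(n-1)(\theta-4\delta)$, while their insertion costs at most $(n-1)\lambda$. Hence $\theta\le\lambda+4\delta$.

In both cases $\theta\le2\lambda$. It follows that $c\le32\lambda=384\delta/\pi$, a contradiction. □

*Proof of Lemma A.2.* Define

$$\Phi(s)=\mathbb E^*\max_{\gamma\in\mathcal R}\{2s\langle M_\gamma V,Z^*\rangle-L(\gamma)\}\ge0,\qquad\zeta=\sup_{s>0}\frac{\Phi(s)}{s^2mT}.$$

Since $\mathbb E^*\langle\tilde MV,Z^*\rangle=0$, we have $2sw(\ell)-\ell\le\zeta s^2mT$ for every $s>0$. Optimizing over $s$ gives the first inequality of the lemma. Restricting the maximum in $w(L(\gamma))$ to $\{\gamma,\tilde\gamma\}$ gives $\|(M_\gamma-\tilde M)V\|\le Cw(L(\gamma))$, and hence the second.

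It remains to show that $\zeta=O_p(\epsilon/\tau)$. As $\zeta$ is a function of $V$, Assumption 3 allows us to take $V=V^\circ+\tau Z$. Wpa1 both $\max_i\|v_i\|_T$ and $\max_i\|z_i\|_T$ are bounded by a constant, and so is $\max_i\|v_i^\circ\|_T$. Condition on such a $V^\circ$. There are three steps.

*(a) Resampling.* Let $F(Z)=\min_{\gamma\in\mathcal R}\|M_\gamma(V^\circ+\tau Z)\|^2$, which is integrable. For $t>0$ let

$$\Pi_tF(Z)=\mathbb E^*F\big(e^{-t}Z+\sqrt{1-e^{-2t}}\,Z^*\big).$$

This is the Ornstein–Uhlenbeck semigroup. Its operators are Markov and preserve the law of $Z$.

Put $p=1-e^{-t}$ and $s=\tau\sqrt{1-e^{-2t}}$, so that $s^2=\tau^2(2p-p^2)$. The resampled error matrix is $V_t=V-\tau pZ+sZ^*$. Expanding the square gives

$$\|M_\gamma V_t\|^2=\|M_\gamma V\|^2+2s\langle M_\gamma V,Z^*\rangle+\Delta_\gamma,$$

$$\Delta_\gamma=-2\tau p\langle M_\gamma V^\circ,Z\rangle+s^2\big(\|M_\gamma Z^*\|^2-\|M_\gamma Z\|^2\big)-2\tau ps\langle M_\gamma Z,Z^*\rangle.$$

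Because $\tau^2p\le s^2$ and $s\le\tau$, (A.1) implies $|\Delta_\gamma|\le10s^2m\,\Xi$, where

$$\Xi=\max_{i,j}\Big\{\tau^{-1}|\langle v_i^\circ,z_j\rangle|+|\langle z_i^*,z_j^*\rangle-\langle z_i,z_j\rangle|+|\langle z_i,z_j^*\rangle|\Big\}.$$

Each quantity inside an absolute value is centered. It is either Gaussian with variance $O(T)$ or a sum of $T$ independent sub-exponential terms. Bernstein's inequality and a union bound give

$$\mathbb E\,\Xi\le C\big(\sqrt{T\log N}/\tau+\log N\big)\le CT\epsilon/\tau.$$

Set $\chi=10m\,\mathbb E^*\Xi$, which does not depend on $t$, and $\bar\chi=\mathbb E\chi\le CmT\epsilon/\tau$. Minimize the expansion over $\gamma$, apply $\mathbb E^*$, and use the symmetry of $Z^*$. The result is

$$|F-\Pi_tF-\Phi(s)|\le s^2\chi\qquad\text{for all }t>0. \tag{B.2}$$

*(b) All small scales at once.* Since $\mathbb E\,\Pi_tF=\mathbb EF$, (B.2) gives $\mathbb E\Phi(s)\le s^2\bar\chi$. As $\Phi\ge0$, a second use of (B.2) gives

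$$\mathbb E|F-\Pi_tF|\le2s^2\bar\chi\le4t\tau^2\bar\chi.$$

The maximal ergodic inequality of Hopf (1954) states that, for a Markov operator $\Pi$ preserving a probability measure, an integrable $f$ and $\lambda>0$,

$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{k=0}^{n-1}\Pi^kf>\lambda\Big)\le\frac{\mathbb E|f|}\lambda.$$

Apply it with $\Pi=\Pi_b$ and $f=(F-\Pi_bF)/(b\tau^2)$. The average telescopes to $(F-\Pi_{nb}F)/(nb\tau^2)$. Taking $b=2^{-j}$ and letting $j\to\infty$, we obtain

$$\mathbb P\big(F-\Pi_tF>\lambda\tau^2t\text{ for some dyadic }t>0\big)\le4\bar\chi/\lambda.$$

Markov's inequality gives $\mathbb P(\chi>\lambda)\le\bar\chi/\lambda$. For $t\le1/2$ we have $\tau^2t\le s^2$, and the corresponding values of $s$ cover $(0,\tau/2]$. By (B.2) and the continuity of $\Phi$, with probability at least $1-5\bar\chi/\lambda$,

$$\Phi(s)\le2\lambda s^2\qquad\text{for all }0<s\le\tau/2.$$

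*(c) Large scales.* On the event that $\max_i\|v_i\|_T\le C$, (A.1) gives, for all $s>\tau/2$,

$$\Phi(s)\le4sm\,\mathbb E^*\max_{i,j}|\langle v_i,z_j^*\rangle|\le CsmT\epsilon\le2Cs^2mT\epsilon/\tau.$$

Taking $\lambda$ to be a large multiple of $mT\epsilon/\tau$ in step (b) completes the proof. □

*Proof of Lemma A.3.* I use Talagrand's comparison inequality in its tail form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose $\mathbb E\exp\langle a,U\rangle\le\exp(K\|a\|^2)$ for all $a$, and let $\mathcal A$ be a finite set containing $0$. Then, with probability at least $1-2e^{-x^2}$,

$$\max_{a\in\mathcal A}|\langle a,U\rangle|\le C\Big(\mathbb E^*\max_{a\in\mathcal A}\langle a,Z^*\rangle+x\max_{a\in\mathcal A}\|a\|\Big). \tag{B.3}$$

By Assumption 2(b), each $U_k$ satisfies the hypothesis given $V$.

By Lemma A.2, there is a nonrandom $\delta\to0$ with $\zeta\le\delta$ wpa1. Condition on a $V$ for which this bound and the second part of (A.4) hold. The set

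$$\mathcal A_\ell=\{(M_\gamma-\tilde M)V/\sqrt{mT}:\gamma\in\mathcal R,\ L(\gamma)\le\ell\}$$

has width at most $\sqrt{\delta\ell}$. Its elements have norm at most $C\min\{1,\sqrt{\delta\ell}\}\le C(\delta\ell)^{1/4}$.

Apply (B.3) to $\mathcal A_\ell$ with $x=\delta^{-1/8}\ell^{1/4}$, for each $\ell=2^j$, $j\ge0$, and each $k\le d$. The total failure probability is at most

$$2d\sum_{j\ge0}\exp(-\delta^{-1/4}2^{j/2})\to0.$$

Outside the failure event, $\|\psi(\gamma)-\psi(\tilde\gamma)\|\le C\delta^{1/8}2^{j/2}$ whenever $L(\gamma)\le2^j$. For each $\gamma$, take the smallest such $j\ge0$. □

*Proof of Lemma A.4.* The gain of a pair is a sum of $T$ independent signs. By the de Moivre–Laplace estimates, it is at least $ah$ with probability $N^{-a^2/2+o(1)}$. The gains of two distinct pairs are independent, even if the pairs share a unit. Chebyshev's inequality gives (a).

The expected number of ways to choose two overlapping close pairs is at most $N^{3-3.24+o(1)}\to0$. This gives (b).

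For (c), let $|S|=n$. Each coordinate of $n^{-1/2}\sum_{i\in S}\eta_i$ is sub-Gaussian with parameter one. Its square therefore has moment generating function at most $(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. The Chernoff bound of Laurent and Massart (2000, Lemma 1) uses only this property, and gives

$$\mathbb P\big(J(S)\ge2\sqrt{Tx}+2x\big)\le e^{-x}.$$

Take $x=1.01\,n\log N$. The union bound over all sets with $n\ge3$ is $\sum_{n\ge3}N^{-0.01n}\to0$. Finally, $2\sqrt{1.01n}/(n-1)\le\sqrt{3.03}<1.75$ for $n\ge3$, and $2x/(n-1)=O(\log N)=o(h)$. □

*Proof of Proposition 1.* Take $\sigma_i^2=\mathbb E\|v_i\|_T^2$ and $\Sigma_i=\mathbb E[u_i'u_i]/T$. Assumption 1(b) then concerns $O(N^2)$ centered averages.

In case (a), the summands have mixing and tail bounds of the stated form, with different constants. For sums $\mathcal S$ of $T$ such terms, Merlevède, Peligrad and Rio (2011) give constants $C,d_3>0$ with

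$$\mathbb P(|\mathcal S|>x)\le Te^{-x^{d_3}/C}+2e^{-x^2/(CT)}.$$

In case (b), each sum is either a linear form in the innovations whose coefficients have norm $O(\sqrt T)$, or a centered quadratic form whose matrix has bounded operator norm and rank $O(T)$. The Hoeffding and Hanson–Wright inequalities (Vershynin, 2018, Theorems 2.6.3 and 6.2.1) give

$$\mathbb P(|\mathcal S|>x)\le2\exp\{-\min(x^2/T,x)/C\}.$$

In either case, take $x$ to be a large multiple of $\sqrt{T\log N}$ and apply a union bound.

In case (b), Assumption 2(b) follows from independence and the bounds on $B_i$. The entries of $\mathbb E[u_1'v_iv_j'u_1\mid V]$ are quadratic forms of the kind just described, which gives Assumption 4.

For Assumption 3, let $H_t$ denote convolution with $N(0,t)$. Fix an integer $J>2\nu+2$, and put

$$f_t=\sum_{j=0}^{J-1}\frac{(-t/2)^j}{j!}f^{(2j)}.$$

All derivatives of $f$ are integrable, and the heat equation gives

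$$\partial_t(H_tf_t)=\frac{(-t/2)^{J-1}}{2(J-1)!}H_tf^{(2J)}.$$

Hence $\|H_tf_t-f\|_{L^1}\le Ct^J$, and $\int f_t=1+O(t^J)$.

Write $f_t=f(1+R_t)$. For $t\le1$, the negative part of $f_t$ has integral at most $\int|R_t|^Jf\le Ct^J$. So the normalized positive part $f^\circ$ of $f_t$ is a density with $\|H_tf^\circ-f\|_{L^1}\le Ct^J$.

Take $t=T^{-1/2}$, so that $NTt^J\to0$. Up to a vanishing total variation distance, we may then write $v_i=A_i\eta_i^\circ+\sqrt t\,A_iz_i$ for all $i$, with independent standard normal vectors $z_i$. Choose a constant $a\in(0,1]$ with $A_iA_i'\succeq aI$. The Gaussian term splits into an $N(0,atI)$ vector and an independent remainder. Assumption 3 follows with $\tau^2=at$, because $\epsilon^2/\tau^2=O(\log N/\sqrt T)\to0$. □

*Proof of Proposition 2.* By Lemma B.1 of GC, $\max_i\|v_i\|_T$ and $\max_i\|x_i\|^2/T$ are $O_p(1)$, and

$$\max_{i\ne j}|\langle v_i,v_j\rangle_T|+\max_{i,g,h}|\langle\alpha_g^0-\alpha_h^0,v_i\rangle_T|=o_p(1).$$

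His Assumption 1(d) gives $\sum_ix_i'v_i=o_p(NT)$.

Let $\gamma^*$ be the common refinement of $\hat\gamma$ and $\gamma^0$. It has at most $GG^0=o(N)$ cells. As in (A.6), $\|P_{\gamma^*}V\|^2=o_p(NT)$.

Let $E$ be the $N\times T$ matrix of true minus fitted group effects, so that $E=P_{\gamma^*}E$. Put $\hat e=\hat\beta_G-\beta^0$, and let $D$ have entries $E_{it}-x_{it}'\hat e$. Assumption 1(g) of GC gives $\sqrt{NT}\|\hat e\|\le O_p(1)\|D\|$, and hence $\|E\|\le O_p(1)\|D\|$. Optimality gives $\|D+V\|^2\le\|V\|^2$, so

$$\|D\|^2\le2\|E\|\,\|P_{\gamma^*}V\|+2\|\hat e\|\,\Big\|\sum_ix_i'v_i\Big\|\le o_p(\sqrt{NT})\,\|D\|.$$

Therefore $\hat e=o_p(1)$ and $\|E\|^2=o_p(NT)$.

Apply Lemma A.1 in the norm $\|\cdot\|_T$, with

$$r_i=y_i-x_i\hat\beta_G-\alpha_1^0,\qquad\alpha_g=\alpha_g^0-\alpha_1^0,\qquad a_i=\alpha_{g_i^0},\qquad\sigma_i^2=\|v_i\|_T^2.$$

The sum in its third condition is at most $\|E\|^2/T$, and $\varsigma G/N=o_p(1)$. All four conditions thus hold with $\delta=o_p(1)$. The separation and the group shares are bounded away from zero wpa1, so $\hat\gamma$ is pure wpa1. This is part (a) of GC's theorem.

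Given purity, part (b) follows from the proof of Lemma A.3 in GC. That proof consists of exact identities and inequalities, combined with his Assumptions 1(g) and 5, correct classification at $G^0$, and the assumed rate of $\hat\beta_{G^0}$. No step uses that $G$ is fixed. □
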